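# From Channel-Out Back to Maxout: The Price of Each Round of Pathway Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

*A channel-out layer chooses the links along which its output travels, and a maxout layer does not. We determine what this choice is worth. For all $D$ and $m$ we construct a Lipschitz function that is computed by $D$ channel-out layers of polynomial width, each making $m$ binary decisions, followed by one maxout layer. If only $R<D$ channel-out layers are allowed, then $\Theta((D-R)m/\log S)$ maxout layers of width $S$ are necessary and sufficient to compute it exactly, for widths ranging from polynomial to exponential. The number of rounds of pathway selection therefore has its own exponential hierarchy, which no fixed amount of additional depth can collapse. The hierarchy is also typical: it holds for almost every choice of weights in a channel-out classifier whose layers narrow sufficiently fast. Finally, even at unlimited depth, a maxout network needs quadratically many nodes to reproduce a nondegenerate channel-out classifier with one hidden layer. All lower bounds are unconditional and allow arbitrary real weights.*

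## 1. Introduction

Wang and JaJa [14] proposed that a deep network carries information in the pathways it selects, as well as in the magnitudes it transmits. In a maxout network [5], the largest candidate of a group is passed on through fixed outgoing links. In their channel-out network, and in the local winner-take-all network of Srivastava et al. [12], every candidate has its own outgoing links. Wang and JaJa argued that this makes pathway coding more efficient, because selections in higher layers can depend on which selections were made below.

Their mathematical evidence was an approximation theorem for piecewise continuous functions. It leaves the question of efficiency open. Channel-out networks can jump and maxout networks cannot, but this distinction disappears when the target is continuous, or when only the predicted class matters. Is pathway selection still useful on such targets? Must it be repeated in every layer, or can a few selecting layers, helped by ordinary depth, do the same work?

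In this paper we show that every round of selection counts, and we find its price. On an explicit family of continuous functions, each channel-out layer that is removed must be replaced by $\Theta(m/\log S)$ maxout layers of width $S$, and these prices add up. The competing network may interleave its layers in any order. We then prove a lower bound of the same form for almost all weights of a narrowing channel-out classifier, and a quadratic lower bound that holds at every depth.

## 2. Maxout vs Channel-Out: Continuous Layers vs Routing Layers

In this section we fix the model and review what is known.

A group consists of candidates $a_1,\dots,a_k$, which are affine functions of earlier values. A maxout group outputs $\max_i a_i$. A channel-out group has the $k$ outputs

$$h_i=\mathbf I_{\{i=\arg\max(a_1,\dots,a_k)\}}\,a_i , \tag{1}$$

where ties go to the first candidate. The *width* of a layer is its number of candidates.

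Our lower bounds hold in a broader model. A *layer* receives a vector $v$ consisting of the network input and all outputs of earlier layers. It has $T$ *tests*, which are affine functions of $v$, and an affine map $A_\sigma$ for each $\sigma\in\{-,0,+\}^T$. It outputs $A_{\sigma(v)}(v)$, where $\sigma(v)$ lists the signs of the tests. The layer is *continuous* if this output is a continuous function of $v$. Otherwise it is a *routing layer*.

The output of a network is an affine function of its input and of all layer outputs. As a classifier, it predicts 1 if this output is positive and 0 otherwise. A network has *type* $(R,C,T)$ if it consists of $R$ arbitrary layers and $C$ continuous layers, in any order, each with at most $T$ tests, where $T\ge1$.

Maxout and ReLU layers are continuous. A maxout or channel-out layer of width $S$ needs at most $S^2$ tests, namely the differences and sums of its candidates. This also covers the other selection rules in [14]: minimum, median, several largest candidates, and largest absolute value. A hard top-$k$ router with fixed mixing coefficients is another example of a routing layer.

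Without a size limit, two hidden ReLU layers represent every continuous piecewise linear function [2]. Hertrich and Sering [7] asked whether the absence of branching can force large size. Kolman, Koreček and Tiwary [8], and concurrent work that they describe, show that polynomial size suffices for broad classes of efficiently computable functions when depth is unrestricted.

In the other direction, Telgarsky [13] separated deep from shallow networks by counting linear pieces along a line. For fixed depth, a channel-out network has only polynomially many such pieces, so this count cannot give our result. Safran [11] proved an exponential hierarchy between all adjacent ReLU depths. There, one additional ReLU layer closes the gap. Our lower bounds apply to networks that may be much deeper than the network they try to imitate.

## 3. The Routing Hierarchy

### 3.1. Chaining pathway selections

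Throughout, $\|\cdot\|$ is the maximum norm, $[a]_+=\max(a,0)$, $\operatorname{sgn}0=1$, and logarithms have base 2 unless indicated.

Fix $m,D\ge1$ and put $n=D(m+1)+1$. Give each pathway $b\in\{\pm1\}^m$ the number

$$w(b)=\sum_{i=1}^m2^{-i}b_i .$$

These $2^m$ numbers are distinct and lie in $(-1,1)$. Split a vector as $x=(y,s,z)$, with $y\in\mathbb R^m$, $s\in\mathbb R$ and $z\in\mathbb R^N$, and write $z_0=s$. Define

$$\Phi_b(x)=\tfrac12\big(z_e-w(b)\,z_{e-1}\big)_{e=1}^N,\qquad \Phi(x)=\Phi_{\operatorname{sgn}y}(x). \tag{2}$$

Thus the signs of $y$ select a linear map for the remaining coordinates, and the dimension drops by $m+1$. Starting from $x^1=x\in\mathbb R^n$, put $x^{j+1}=\Phi(x^j)$. Then $u=x^{D+1}$ is a scalar. Our classifier is $\chi_D(x)=\mathbf I_{\{u>0\}}$.

To obtain a continuous target, define the margins

$$\mu_b(x)=\min\Big\{\min_i b_iy_i-\|\Phi_b(x)\|,\ \ s-\|(y,z)\|\Big\},\qquad \mu(x)=\mu_{\operatorname{sgn}y}(x), \tag{3}$$

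and put

$$f_D(x)=\big[\min\{\mu(x^1),\dots,\mu(x^D),u\}\big]_+ . \tag{4}$$

The inequality $\mu_b(x)>0$ forces $b=\operatorname{sgn}y$. Hence $f_D$ is the maximum, over all sequences of $D$ pathways, of expression (4) evaluated with those pathways held fixed. Each $\Phi_b$ is nonexpansive, so $f_D$ is 2-Lipschitz.

### 3.2. What one channel-out layer is worth

***Theorem 1:*** *Let $0\le R\le D$, and suppose that $q=\lfloor m/\log(2nT+1)\rfloor$ is at least 1. If a network of type $(R,C,T)$ equals $f_D$ almost everywhere in some neighborhood of the origin, then*

$$C>(D-R)\,q .$$

*If it classifies almost every point of such a neighborhood as $\chi_D$ does, then $C\ge(D-R)\,q$.*

***Theorem 2:*** *There is an absolute constant $c$ for which the following hold on all of $\mathbb R^n$, without skip connections.*

*(a) The classifier $\chi_D$ is computed by $D$ channel-out layers. The function $f_D$ is computed with one further layer, either channel-out or maxout. The width is at most $cn^2$, and all weights lie in $[-2,2]$.*

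*(b) For $0\le R\le D$ and $S\ge cn^2$, the function $f_D$ is computed at width $S$ by $R$ channel-out layers followed by at most*

$$(D-R)\left(\left\lceil\frac{m}{\lfloor\log_3(S/4)\rfloor}\right\rceil+2\right)+1$$

*maxout layers.*

All proofs are in the Appendix. The two theorems have three consequences.

- **A tight exchange rate.** Let $R<D$ and $cn^2\le S\le2^{m/3}$. Given $R$ channel-out layers, the least number of maxout layers needed for $f_D$ at width $S$ is
$$\Theta\!\left(\frac{(D-R)\,m}{\log S}\right), \tag{5}$$
with absolute constants. For the lower bound, use $T\le S^2$ and $2nS^2+1\le S^3$.

- **A hierarchy in the number of routing layers.** A network for $f_D$ or $\chi_D$ with $D-1$ routing layers and $C$ continuous layers has $2nT+1>2^{m/(C+1)}$. For fixed $D$, this is superpolynomial whenever $C=o(m/\log m)$.

- **A depth hierarchy for channel-out networks.** The function $f_D$ has polynomial width with $D+1$ hidden layers. With $D$ hidden layers its width must satisfy $2nS^2+1>2^m$.

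### 3.3. Why maxout layers switch pathways slowly

Suppose that $y$ is very small. A routing layer still reads its signs and applies $\Phi_b$ at full strength. A continuous layer can read the same signs, but can change its output only slightly in response. To prepare for the next selection, continuous layers must instead recognize from $z$ each of the $2^m$ places where some $\Phi_b$ vanishes. We call these places *anchors*.

The anchors lie on a curve of low degree, so each layer narrows the search among them by only $O(\log(nT))$ bits. If a block of layers misses an anchor, the whole block is affine in $z$ near it. The target, however, contains a complete copy of $f_{D-1}$ there. We can then delete the block and repeat the argument.

## 4. Pathway Selection in Typical Networks

The weights in Section 3 were designed for the proof. In this section we show that the phenomenon does not depend on such a design.

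### 4.1. Almost every narrowing network needs all of its routing layers

Consider a fully connected channel-out classifier with $D$ hidden layers and one linear output. Layer $j$ has $m_j$ groups of size $k\ge2$, and hence $n_j=km_j$ candidates. Put $n_{D+1}=1$. For an integer $\kappa\ge1$, call the architecture *$\kappa$-narrowing* if the input dimension is at least $n_1$ and

$$m_j\ge(\kappa+2)\,n_{j+1}\qquad(1\le j\le D).$$

***Theorem 3:*** *Fix a $\kappa$-narrowing architecture. For all weights outside the zero set of a nonzero polynomial, and for all biases, every network of type $(R,C,T)$ that classifies almost every input in the same way satisfies*

$$C\ge(D-R)\left\lfloor\frac{\kappa}{\log(2T+1)}\right\rfloor .$$

The smallest such architecture has width $(k(\kappa+2))^D$, which is polynomial in $\kappa$ for fixed $k$ and $D$. Giving up one routing layer forces $2T+1>2^{\kappa/(C+1)}$. The conclusion holds with probability one at Gaussian initialization. It also holds with probability one after an arbitrarily small Gaussian perturbation of any trained network with this architecture.

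### 4.2. Unlimited depth does not remove the cost

***Theorem 4:*** *(a) Consider a channel-out classifier with one hidden layer of $m+1$ groups of size $k\ge2$. Suppose that the incoming weight vectors of all candidates are linearly independent, and that the $k$ outgoing weights in each group are distinct. Any network of continuous layers, of any depth, that classifies almost every input in the same way has at least $\binom m2\log k$ tests in total.*

*(b) The same bound, with $k=2$, holds for computing almost everywhere the continuous function*

$$\Big[\min_{1\le i\le m}|y_i|-\Big|z_0+\sum_{i=1}^m\operatorname{sgn}(y_i)\,z_i\Big|\Big]_+ ,$$

*which has a channel-out network with two hidden layers and $O(m)$ candidates.*

A maximum of $r$ candidates can be split into $r-1$ successive maxima with one test each. Theorem 4 therefore bounds the number of candidates of a maxout network, as well as the number of neurons of a ReLU network.

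The condition on outgoing weights is the structural difference emphasized in [14]. If the outgoing weights within each group are equal, the classifier is itself a maxout network with $k(m+1)$ candidates. If they are distinct, every equivalent maxout network has $\Omega(m^2\log k)$ candidates.

## 5. Comparison with Earlier Results

### 5.1. Overview

| Result | Target | Networks excluded |
|---|---|---|
| Telgarsky [13] | Explicit, growing depth | Small and much shallower |
| Safran [11] | Explicit, every depth | Small, with one layer fewer |
| Grillo and Montúfar [6] | An open set of ReLU weights | Shallower, with generic weights |
| Theorem 1 | Explicit, every depth | Small, with fewer routing layers, even if much deeper |
| Theorem 3 | Almost all weights of a narrowing network | The same, with arbitrary weights |

Table 1: Depth separations for piecewise linear networks

Cohen, Sharir and Shashua [3] proved a separation for almost all weights in a different model, convolutional arithmetic circuits. We know of no earlier hierarchy in the number of routing layers that permits additional continuous layers.

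### 5.2. Scope

The bounds in [11, 13] also hold for approximation. Ours concern agreement almost everywhere, and with unrestricted weights they cannot be extended to approximation.

To see this, take the network for $f_D$ and replace each product $\operatorname{sgn}(y_i)\,z_e$ by $|Ky_i+z_e|-|Ky_i|$. This gives a maxout network with $D+1$ layers. On $[-1,1]^n$ the computation is unchanged until some $|y_i|<1/K$ is encountered, and then both outputs lie in $[0,1/K]$. So the uniform error is at most $1/K$.

Our results also concern representation only, and make no claim about training.

## 6. Conclusions

Repeated pathway selection is a resource distinct from depth. On the functions $f_D$, a layer that selects among $2^m$ pathways is worth $\Theta(m/\log S)$ maxout layers of width $S$, and the price is paid again for every such layer removed. Almost every narrowing channel-out classifier obeys a lower bound of the same form.

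We leave two questions open. One is whether the hierarchy holds for convex targets. The other is whether the gap at unlimited depth can be more than quadratic.

## 7. Acknowledgements

The closest earlier argument is Safran's [11], which places copies of a hard function in general position and removes one layer of the competing network at a time. Our induction shares that outline. The additional ingredient is Lemma 2, which lets one step remove a whole block of continuous layers together with a routing layer.

The term round elimination comes from communication complexity [9]. Theorem 2 uses bit extraction as in [1], with bits carried at a variable scale as in [8]. The region count in Theorem 4 is the classical count of threshold functions [10], which Dobkin and Lipton [4] used for linear decision trees.

# Appendix

## A. Eliminating one round

A *round* is a possibly empty sequence of layers, all of which are continuous except perhaps the last. Consider a round with input $(y,z)$, where $z\in\mathbb R^N$. Two points $z,z'$ belong to the same *cell* if every test of the round has the same sign at $(0,z)$ as at $(0,z')$.

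***Lemma 1:*** *Every cell is convex. A cell that affinely spans $\mathbb R^N$ is open.*

**Proof**

Prescribe the sign vector $\sigma$ of every layer, and evaluate the round at $y=0$ using the corresponding maps $A_\sigma$. Each test becomes an affine function of $z$. By induction over the layers, the cell is exactly the set where these functions have the prescribed signs. It is therefore defined by affine equations and strict affine inequalities. If it spans $\mathbb R^N$, all the equations are identities. Q.E.D.

***Lemma 2:*** *Suppose that $z^*$ lies in an open cell. Then there are open neighborhoods $Y$ of $0$ and $V$ of $z^*$ such that, for each fixed $y\in Y$, all outputs of the round are affine functions of $z\in V$.*

**Proof**

1) Start with $V$ inside the cell. We shrink $Y$ and $V$ finitely many times, and show inductively that the input to each layer has the form

$$v=\alpha(z)+\beta(y)\quad\text{on }Y\times V, \tag{6}$$

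where $\alpha$ is affine, $\beta(0)=0$, and $\beta(y)\to0$ as $y\to0$. This is clear for the first layer.

2) Assume (6) for a layer. Each of its tests has the same form, say $\alpha_t(z)+\beta_t(y)$. Since $V$ lies in one cell, $\alpha_t$ has constant sign on $V$. If this sign is zero, the test depends only on $y$. Otherwise, shrink $Y$ and $V$ so that the test has constant sign on $Y\times V$.

The sign vector of the layer is now a function $\sigma(y)$ of $y$ alone. The output $A_{\sigma(y)}(\alpha(z)+\beta(y))$ is thus affine in $z$ for each fixed $y$. For the last layer, nothing more is needed.

3) Suppose that the layer is continuous. There are finitely many sign vectors, so we can shrink $Y$ until each sign vector $\sigma$ occurring on $Y$ occurs along some sequence $y_r\to0$, possibly the zero sequence. For $z\in V$, continuity of the layer gives

$$A_\sigma(\alpha(z))=\lim_{r\to\infty}A_\sigma\big(\alpha(z)+\beta(y_r)\big)=A_{\sigma(0)}(\alpha(z)).$$

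Let $A'_\sigma$ be the linear part of $A_\sigma$. The output of the layer is then

$$A_{\sigma(0)}(\alpha(z))+A'_{\sigma(y)}\beta(y).$$

The second term vanishes at $y=0$ and tends to zero with $y$. This proves (6) for the next layer. Q.E.D.

Now fix $q,T\ge1$. Call a round *short* if it has at most $q$ layers, each with at most $T$ tests. Say that a function $F$ is *$j$-hard at $p$* if no network made of $j$ short rounds equals $F$ almost everywhere on a neighborhood of $p$.

Hardness is preserved by invertible affine changes of coordinates. A network with no layers is affine, so $[u]_+$ and $\mathbf I_{\{u>0\}}$ are 0-hard at $0$. For $b\in\{\pm1\}^m$, let $O_b$ be the open orthant $\{y:b_iy_i>0\text{ for all }i\}$.

***Lemma 3:*** *Let $G:\mathbb R^N\to\mathbb R$ be $(j-1)$-hard at $p'$. Let $F$ be a function of $(y,s,z)$, where $y\in\mathbb R^m$, $z\in\mathbb R^N$, and $s$ may be a vector. Suppose that for every sufficiently small open neighborhood $U$ of $p$ there is a nonempty open set of values $s$, each of which has anchors $z_b$, $b\in\{\pm1\}^m$, with these properties:*

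*(i) Every point $(0,s,z_b)$ lies in $U$.*

*(ii) For every short round with input $(y,z)$, some anchor lies in an open cell.*

*(iii) For every $b$ and all sufficiently small $y\in O_b$, there is an affine bijection $\psi_y$ of $\mathbb R^N$ such that $F(y,s,z)=G(\psi_y(z))$ for $z$ near $\psi_y^{-1}(p')$. Moreover, $\psi_y^{-1}(p')\to z_b$ as $y\to0$ in $O_b$.*

*Then $F$ is $j$-hard at $p$.*

**Proof**

1) Suppose that a network of $j$ short rounds equals $F$ almost everywhere on such a neighborhood $U$. By Fubini's theorem, we can choose $s$ in the given open set so that equality holds for almost every $(y,z)$ in that slice of $U$. Fix this $s$.

2) By (ii), some anchor $z_b$ lies in an open cell of the first round. Take $Y$ and $V$ from Lemma 2. By (i), we may assume that $Y\times\{s\}\times V\subseteq U$.

3) By (iii) and Fubini's theorem, we can choose a small $y\in Y\cap O_b$ such that $\psi_y^{-1}(p')\in V$ and the network equals $F(y,s,z)$ for almost every $z\in V$. Fix this $y$.

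4) On $V$, the outputs of the first round are affine in $z$. Substitute these affine functions into the rest of the network and delete the first round. Then substitute $z=\psi_y^{-1}(x')$. Neither operation adds tests or makes a continuous layer discontinuous. We obtain a network of $j-1$ short rounds that equals $G(x')$ almost everywhere near $p'$, a contradiction. Q.E.D.

***Lemma 4:*** *Let $F$ be $D$-hard at $p$. A network of type $(R,C,T)$ whose output equals $F$ almost everywhere near $p$ has $C>(D-R)q$. If instead its predicted class equals $F$ almost everywhere near $p$, then $C\ge(D-R)q$.*

**Proof**

A run of $r$ continuous layers followed by one arbitrary layer splits into $\lceil(r+1)/q\rceil=1+\lfloor r/q\rfloor$ short rounds. A final run of $r$ continuous layers splits into $\lceil r/q\rceil$ short rounds. The network thus consists of at most $R+\lceil C/q\rceil$ short rounds. This number must be at least $D+1$, which gives the first claim.

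For a classifier, append a layer with one test that outputs the predicted class. Every run is now followed by an arbitrary layer, so there are at most $R+1+\lfloor C/q\rfloor$ short rounds. This number must also be at least $D+1$. Q.E.D.

## B. Proof of Theorem 1

Put $f_0(u)=[u]_+$ and $\chi_0(u)=\mathbf I_{\{u>0\}}$. The definitions give

$$f_j(x)=\big[\min\{\mu(x),f_{j-1}(\Phi(x))\}\big]_+,\qquad \chi_j(x)=\chi_{j-1}(\Phi(x)). \tag{7}$$

By Lemma 4, it suffices to show that $f_j$ and $\chi_j$ are $j$-hard at the origin for $0\le j\le D$. This holds for $j=0$. For the inductive step we check the conditions of Lemma 3, with $p=0$, $p'=0$ and $N=(j-1)(m+1)+1<n$.

1) For small $s>0$, define

$$\gamma(t)=s\,(t,t^2,\dots,t^N),\qquad z_b=\gamma(w(b)).$$

Since $\|z_b\|<s$, condition (i) holds for all $s$ in some interval $(0,\varepsilon)$.

2) Follow a short round along the curve $(0,\gamma(t))$, $t\in\mathbb R$. We partition $\mathbb R$ into points and open intervals on which all signs computed so far are constant.

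On one such piece, each test of the next layer is a polynomial in $t$ of degree at most $N$. The nonzero polynomials among them have at most $NT$ roots in total. The layer therefore splits the piece into at most $2NT+1$ pieces. At the end, the number of pieces is at most

$$(2NT+1)^q<(2nT+1)^q\le2^m .$$

Two of the numbers $w(b)$ lie in the same piece, which must then be an interval. Its image under $\gamma$ lies in one cell. This image affinely spans $\mathbb R^N$, because a nonzero polynomial cannot vanish on an interval. By Lemma 1 the cell is open, which proves (ii).

3) Fix $y\in O_b$ with $\|y\|<s$, and put $\psi_y(z)=\Phi_b(y,s,z)$. The linear part of $\psi_y$ is triangular with diagonal entries $1/2$, and $\psi_y(z_b)=0$. By (7), condition (iii) holds for $\chi_j$.

At $z=z_b$ we have

$$\mu(y,s,z_b)=\min\big\{\min_i|y_i|,\ s-\|(y,z_b)\|\big\}>0,\qquad f_{j-1}(\psi_y(z_b))=0 .$$

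Both quantities are continuous in $z$, and $f_{j-1}\ge0$. By (7), $f_j(y,s,z)=f_{j-1}(\psi_y(z))$ near $z_b$. So (iii) holds for $f_j$ as well. Q.E.D.

## C. Proof of Theorem 2

1) *One step with a channel-out layer.* The group $(a,-a)$ outputs $[a]_+$ and $[-a]_+$, from which $a$ and $|a|$ are recovered linearly. The group $(a+y_i,a)$ has outputs $h_1,h_2$ satisfying

$$h_1-h_2-[y_i]_+=\operatorname{sgn}(y_i)\,a . \tag{8}$$

Use the first kind of group for each coordinate of $x$. Use the second kind for each $i$ and each $a\in\{z_0,\dots,z_{N-1}\}$. This layer has $O(mn)$ candidates. The vector $\Phi(x)$ is a linear function of its outputs, with coefficients of absolute value at most $1/2$. The margin $\mu(x)$ is the minimum of the $O(mn)$ terms

$$|y_i|\pm\Phi(x)_e,\qquad s\pm y_i,\qquad s\pm z_e\qquad(1\le i\le m,\ 1\le e\le N),$$

which are also linear in the outputs.

2) *Part (a).* Stack $D$ such layers to obtain $u$. Carry the margin terms forward with groups $(a,-a)$. There are $O(Dmn)=O(n^2)$ of them. If $t_1,\dots,t_r$ are these terms together with $u$, then

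$$f_D=\max(0,-t_1,\dots,-t_r)-\max(-t_1,\dots,-t_r). \tag{9}$$

This takes two maxout groups. Two channel-out groups also work, since the outputs of a channel-out group sum to its maximum. All weights used lie in $[-2,2]$.

3) *Plan for part (b).* Put $h=\lfloor\log_3(S/4)\rfloor$. We build $\lceil m/h\rceil+2$ maxout layers that produce a vector $\widehat\Phi(x)$ and $O(mn)$ terms whose minimum $\widehat\mu(x)$ satisfies

$$\mu(x)>0\ \Longrightarrow\ (\widehat\Phi,\widehat\mu)=(\Phi,\mu),\qquad\quad \mu(x)\le0\ \Longrightarrow\ \widehat\mu\le0 . \tag{10}$$

Use channel-out layers for the first $R$ steps, this block for each remaining step, and (9) at the end. If all true margins are positive, every step is exact. Otherwise the first step with a nonpositive true margin receives its correct input and reports a nonpositive margin. In both cases the output is $f_D$.

4) *Reading the pathway from $z_1$.* For $B\ge0$, let

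$$\operatorname{clip}_B(a)=[a+B]_+-[a-B]_+-B,$$

which truncates $a$ to $[-B,B]$. Put $\tau=2^{-m-1}$. For $s>0$, define

$$r_0=z_1,\qquad d_i=\operatorname{clip}_s(r_{i-1}/\tau),\qquad r_i=r_{i-1}-2^{-i}d_i\qquad(1\le i\le m).$$

If $|z_1-sw(b)|\le\tau s$, then $d=sb$. Indeed, if the first $i-1$ digits are correct, then

$$b_ir_{i-1}\ge s\Big(2^{-i}-\sum_{l=i+1}^m2^{-l}-\tau\Big)=\tau s,$$

so $d_i=sb_i$.

Each step has three linear pieces. Hence all quantities in $h$ consecutive steps have the form $s\,\varphi(r/s)$, where $r$ is the entering residual and the functions $\varphi$ are continuous and piecewise linear, with a common set of fewer than $3^h$ breakpoints. Such a quantity is a linear combination of $r$, $s$ and the units $[r-\theta s]_+$, one for each breakpoint $\theta$.

So $h$ steps take one layer with at most $2\cdot3^h\le S/2$ candidates for these units, and $\lceil m/h\rceil$ layers compute $d$. We compute $[s]_+$ alongside. The values of $d$ produced for $s\le0$ will not matter.

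5) *Combining the two readings.* In one more layer, compute

$$g_i=2\operatorname{clip}_{[s]_+}\!\big(4y_i/\tau+d_i\big).$$

We always have $|g_i|\le2[s]_+$.

Suppose that $\mu(x)>0$, and put $b=\operatorname{sgn}y$ and $\rho=\min_i|y_i|$. By (3), $s>0$ and $|z_1-sw(b)|<2\rho$. If $2\rho\le\tau s$, then $d=sb$ by step 4, and each $y_i$ has the same sign as $d_i$. If $2\rho>\tau s$, then $4b_iy_i/\tau>2s$, while $|d_i|\le s$. In both cases $g=2sb$.

6) *Applying and checking the pathway.* Write $g_i\odot a=|g_i+a|-|g_i|$. This equals $\operatorname{sgn}(g_i)\,a$ whenever $|g_i|\ge|a|$. One more layer supplies the absolute values needed for

$$\widehat\Phi_e=\tfrac12\Big(z_e-\sum_i2^{-i}\,(g_i\odot z_{e-1})\Big),$$

$$\widehat\mu=\min\Big\{\min_i(g_i\odot y_i)-\|\widehat\Phi\|,\ \ \min_i|g_i|-[s]_+-\|(y,z)\|\Big\}.$$

As in step 1, $\widehat\mu$ is a minimum of $O(mn)$ terms that are linear in the outputs of this layer.

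If $\mu(x)>0$, then $g=2s\operatorname{sgn}y$ and $s>\|(y,z)\|$. All the products are exact, so $(\widehat\Phi,\widehat\mu)=(\Phi,\mu)$.

Conversely, suppose that $\widehat\mu>0$. Then

$$2[s]_+\ge|g_i|>[s]_++\|(y,z)\|\quad\text{for all }i.$$

Hence $s>0$, and all the products are exact for $b=\operatorname{sgn}g$. It follows that $\mu_b(x)\ge\widehat\mu>0$. This forces $b=\operatorname{sgn}y$ and $\mu(x)>0$, which proves (10).

Apart from the decoding units, each layer uses $O(n^2)$ candidates, including those that carry values forward. This is at most $S/2$ if $c$ is large enough. Q.E.D.

## D. Proof of Theorem 3

Put $q=\lfloor\kappa/\log(2T+1)\rfloor$. We may assume that $q\ge1$. Let $G_j$ be the predicted class as a function of the candidate vector of layer $j$, with $G_{D+1}(u)=\mathbf I_{\{u>0\}}$. We show by downward induction that $G_j$ is $(D+1-j)$-hard at some point. This holds for $j=D+1$.

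1) *The conditions on the weights.* Fix $j\le D$. Put $N=n_{j+1}$ and, in this proof, $m=m_j-N\ge(\kappa+1)N$.

Call the first $N$ groups of layer $j$ *carriers*. Let $W$ be the $N\times N$ matrix whose columns are the outgoing weight vectors of their first candidates. For the $i$-th remaining group, let $v_i^+,v_i^-\in\mathbb R^N$ be the outgoing weight vectors of its first two candidates. We require that:

- $W$ is invertible.
- For every $B\subseteq\{\pm1\}^m$ with $|B|\ge2^N$, the sums $\sum_iv_i^{b_i}$, $b\in B$, affinely span $\mathbb R^N$.

We impose these conditions for every $j$. We also require the input weight matrix of the first layer to have rank $n_1$.

2) *The conditions are generic.* An affine subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ points of $\{\pm1\}^m$. Each set $B$ above therefore contains $N+1$ affinely independent points.

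The map $b\mapsto\sum_iv_i^{b_i}$ is affine, and its linear part can be any $N\times m$ matrix. So the determinant expressing affine independence of the $N+1$ images is a nonzero polynomial in the weights. Multiply these finitely many determinants, the determinants of the matrices $W$, and one maximal minor of the input weight matrix. All the conditions hold wherever this product is nonzero.

3) *The hard point.* Suppose that $G_{j+1}$ is $(D-j)$-hard at $p'$. Let $\theta$ be the bias vector of layer $j+1$, and put $z^\circ=W^{-1}(p'-\theta)$. Define a candidate vector $p$ for layer $j$ as follows.

- In carrier $e$, the first candidate is $z_e^\circ$ and the others are $z_e^\circ-1$.
- In each remaining group, the first two candidates are $0$ and any others are $-1$.

Near $p$, the first candidate wins in each carrier, and one of the first two wins in every other group.

Let $z$ list the first candidates of the carriers. Write the first two candidates of the $i$-th remaining group as $(s_i+y_i,\ s_i)$. Let $s$ consist of the $s_i$ and all the other candidates. These are linear coordinates. Near $p$, for $y\in O_b$, the next candidate vector is

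$$\psi_y(z)=\theta+Wz+\sum_is_iv_i^{b_i}+\sum_{i:\,b_i=1}y_iv_i^+ .$$

Thus condition (iii) of Lemma 3 holds with the anchors

$$z_b=z^\circ-W^{-1}\sum_is_iv_i^{b_i},$$

provided that condition (i) holds.

4) *Choosing $s$.* Set every $s_i$ equal to a small $\varepsilon>0$, and keep the other entries of $s$ as they are at $p$. Then (i) holds. By step 1, the anchors indexed by any set of at least $2^N$ pathways affinely span $\mathbb R^N$. Both properties persist on an open set of values of $s$.

5) *Counting cells.* Let $\phi(T,N)$ be the largest number of sign vectors of $T$ affine functions on $\mathbb R^N$. A new nonconstant function splits an existing cell into at most three parts, and splits only cells that meet its zero hyperplane. Hence

$$\phi(T,N)\le\phi(T-1,N)+2\phi(T-1,N-1),\qquad \phi(0,N)=\phi(T,0)=1 .$$

Induction gives $\phi(T,N)\le(2T+1)^N$.

Once the signs in earlier layers are fixed, the tests of the next layer at $y=0$ are affine in $z$. So a short round has at most $(2T+1)^{Nq}\le2^{\kappa N}$ cells. There are $2^m\ge2^{(\kappa+1)N}$ pathways, so some cell contains the anchors of at least $2^N$ of them. That cell spans $\mathbb R^N$, and it is open by Lemma 1. This proves (ii), and Lemma 3 completes the inductive step.

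6) *The input.* The input weight matrix has rank $n_1$, so the candidates of the first layer extend to an affine coordinate system on the input space. In the step $j=1$, include the additional coordinates in $s$. This shows that the classifier itself is $D$-hard at some input. Lemma 4 gives the bound. Q.E.D.

## E. Proof of Theorem 4

1) *Coordinates for (a).* Number the groups $0,\dots,m$. Write $a_{j,i}$ for the candidates, $v_{j,i}$ for their outgoing weights, and $\theta$ for the output bias. Relabel group 0 so that $v_{0,1}\ne0$. Put

$$z_j=a_{j,1}\quad(0\le j\le m),\qquad y_{j,i}=a_{j,i}-a_{j,1}\quad(1\le j\le m,\ 2\le i\le k),$$

and write $y_{j,1}=0$. By linear independence, $z$, $y$ and the gaps $a_{0,1}-a_{0,i}$, $i\ge2$, extend to an affine coordinate system.

By Fubini's theorem, we can fix all coordinates other than $(y,z)$, with positive gaps, so that the two classifiers agree for almost every $(y,z)$. If the winners in groups $1,\dots,m$ are $i_1,\dots,i_m$, the channel-out network outputs

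$$\theta+v_{0,1}z_0+\sum_{j=1}^mv_{j,i_j}\,(z_j+y_{j,i_j}). \tag{11}$$

Each choice of winners occurs on a nonempty open cone of vectors $y$. Let $\mathcal A$ be the arrangement of the $k^m$ hyperplanes in $z$ on which the expressions (11) vanish at $y=0$.

2) *Open cells avoid $\mathcal A$.* Suppose that the competing network has $t$ tests in total. Together with its final class decision, it is a single round with $t+1$ tests.

Suppose that a point $z^*$ of an open cell lies on a hyperplane of $\mathcal A$. Take $Y$ and $V$ from Lemma 2. For each $y\in Y$, the predicted class is affine on $V$ and takes values in $\{0,1\}$, so it is constant. But for all small $y$ in the cone belonging to that hyperplane, (11) takes both signs on open subsets of $V$. This contradicts agreement almost everywhere.

By Lemma 1, the open cells are convex and cover everything outside finitely many hyperplanes. Hence every region of $\mathcal A$ contains an open cell.

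3) *There are at most $2^{t+1}$ open cells.* Order the tests by layer. Given the signs of all earlier tests, the next test is a fixed affine function of $z$. If it is identically zero, its sign is forced. Otherwise an open cell must give it the sign $+$ or $-$.

4) *Counting the regions of $\mathcal A$.* After an affine change of $z_0$, the hyperplanes are

$$z_0+\sum_{j=1}^m\lambda_jz_j=0,\qquad\lambda_j\in\Lambda_j,$$

where each $\Lambda_j$ has $k$ elements and contains $0$. Let $r_j$ be the number of regions of the corresponding arrangement in $z_0,\dots,z_j$. Then $r_0=2$.

In each region for $j-1$, choose a point at which the $k^{j-1}$ defining forms have distinct values, and let $z_j$ vary. The resulting line lies in no hyperplane of the new arrangement. For a fixed nonzero $\lambda_j$, it crosses $k^{j-1}$ hyperplanes at distinct points. Lines belonging to different old regions are separated by the hyperplanes with $\lambda_j=0$. Therefore $r_j\ge(k^{j-1}+1)\,r_{j-1}$, and

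$$2^{t+1}\ge r_m\ge2\,k^{\binom m2}.$$

This proves (a).

5) *Part (b).* The function equals

$$\max_{b\in\{\pm1\}^m}\Big[\min_ib_iy_i-\Big|z_0+\sum_ib_iz_i\Big|\Big]_+,$$

so it is continuous. By (8), one channel-out layer with $O(m)$ candidates provides the values $|y_i|$ and $u=z_0+\sum_i\operatorname{sgn}(y_i)z_i$. A second layer applies (9) to the $2m$ terms $|y_i|\pm u$.

For every $y\in O_b$, the function has a kink along the hyperplane $z_0+\sum_ib_iz_i=0$. By Lemma 2, no open cell of a continuous network that computes it almost everywhere can meet this hyperplane. The counting in steps 2–4 now applies with $k=2$. Q.E.D.
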